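\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\XX}{\mathcal X}
\newcommand{\e}{\varepsilon}
\newcommand{\Dgm}{\mathsf{Dgm}}
\newcommand{\rc}{r_{\mathsf C}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\tv}{d_{\mathsf{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A single persistence diagram determines a random Laguerre tessellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Persistence diagrams are used to decide whether a random tessellation is an adequate model for a cellular material. This raises the question of how much of the tessellation the diagram forgets. We show that the tessellation-adapted diagram of Hirsch, Krebs and Redenbach forgets nothing, provided that features of lifetime zero are retained. In every dimension $p\ge2$, a generic Voronoi or Laguerre tessellation whose cells are small compared to the window is determined by its diagram, up to a symmetry of the window and among all Laguerre tessellations. In fact, the unordered list of its edge lengths suffices. The reconstruction tolerates small errors, and uniqueness also holds under periodic boundary conditions. The result applies almost surely to Gibbs generators at every activity. Hence, tests based on the diagram can match the power of tests that see the entire tessellation, and we construct one that is consistent against all ergodic, absolutely continuous alternatives with cubic symmetry. Finally, we show that for Laguerre tessellations the features of lifetime zero cannot be discarded.
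\end{abstract}

\maketitle

\section{Introduction}

Random Voronoi and Laguerre tessellations are the standard models for foams and polycrystals. Before such a model replaces experiments on a real material, it has to be checked against data. Since a tessellation is a complicated object, the check is carried out on a summary. Whatever the summary fails to record is invisible to every test derived from it, no matter how large the sample is.

Topological data analysis offers the persistence diagram as a summary. Following work on point patterns \cite{bchs}, Hirsch, Krebs and Redenbach \cite{hkr} introduced a diagram that is adapted to tessellations: the faces are inserted one by one in the order of their circumradii. They calibrated goodness-of-fit tests through central limit theorems for Gibbs generators of low activity, and the limit theory for persistent Betti numbers of Gibbs processes has since been developed further \cite{hos,tada}. These results control the level of a test, but they do not tell us what it can detect. In the simulations of \cite{hkr}, some pairs of models are separated almost perfectly, while for others the rejection rate stays near the nominal level. The search for the most powerful statistic is left open there. In particular, it is unclear whether low power is caused by the chosen statistic or by the diagram itself.

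This is an instance of the inverse problem for persistence \cite{os}. Shapes are determined by families of diagrams indexed by directions \cite{tmb}, but a single diagram may have large fibers \cite{sk}. The closest positive result that we know is due to Beers, Harrington, Leygonie, Lim and Theran \cite{beers}: a generic point cloud is determined by its Vietoris--Rips diagram if an associated graph is globally rigid. It rests on the theorem of Gortler, Theran and Thurston \cite{gtt}, extending \cite{bk}, that a generic globally rigid framework is determined by its unlabeled edge lengths. This theory does not apply to tessellations. Their vertices have degree at most $p+1$, so that there are too few edges even for generic local rigidity, and the vertices are not in generic position. The known inverse theorems for Laguerre tessellations start from data with a spatial reference, such as the volumes and centroids of the cells \cite{bpr}, or the cells themselves \cite{jjv}. A persistence diagram displays neither locations nor adjacencies.

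Our main result is that both can nevertheless be recovered. We proceed in three directions.

First, we prove that the tessellation-adapted diagram, including its points on the diagonal, determines a generic Laguerre tessellation up to a symmetry of the window. Apart from genericity, we only require that no cell has diameter larger than a quarter of the side length. The radii are arbitrary, so that Voronoi tessellations are included. Nothing is assumed about the competing Laguerre tessellation, not even its number of cells. The proof uses only the unordered list of edge lengths that the diagram contains.

Second, we draw the consequences for testing. Up to an event of vanishing probability, every symmetric test on the tessellation is a test on the diagram. Moreover, the laws of the persistent Betti numbers in bounded windows identify a stationary model with cubic symmetry, which yields an omnibus test. No mixing rate and no bound on the activity or on the radii is needed.

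Third, we show that the diagonal is essential. Without it, there is a set of Laguerre tessellations of positive measure, each of which shares its diagram with a continuum of others.

The proof combines two classical tools with an argument from field theory. The edges of a Laguerre tessellation form a spider web, that is, they carry positive tensions in equilibrium \cite{abcw}. By the energy argument of Connelly \cite{con}, a pinned spider web is determined by its \emph{labeled} edge lengths. We deduce that the vertex coordinates generate an extension of odd degree over the field of squared edge lengths. Since real polynomials of odd degree have real roots, a competitor with the same lengths must then be able to follow every generic displacement of our generators. Sending one vertex at a time to infinity reveals the edge cuts of the competitor. As in \cite{gtt}, a theorem of Whitney finally identifies its graph.

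\section{Model and main results}
\label{mod_sec}

Throughout, $p\ge2$ and $n\ge1$ are integers, and $W_n:=[0,n]^p$. The vertices of $W_n$ are called \emph{corners}, and a \emph{symmetry} is an isometry that maps $W_n$ onto itself. Generators $(x_i,r_i)\in\R^p\times[0,\infty)$, $i\le N$, define the sets
$$C_i:=\big\{u\in W_n\colon |u-x_i|^2-r_i^2\le|u-x_j|^2-r_j^2\text{ for all }j\le N\big\}.$$
Those with non-empty interior are the \emph{cells}. Together with their faces, they form a polytopal complex $\Xi$, which we call a \emph{Laguerre tessellation of $W_n$}. Note that the cells are clipped to the window, and that faces in the boundary of $W_n$ belong to $\Xi$. The generators may lie outside $W_n$.

The simulations in \cite{hkr} use periodic boundary conditions instead. In that case, the generators $(x_i+n\zeta,r_i)$, $i\le N$, $\zeta\in\Z^p$, define a tessellation of $\R^p$. We call its quotient modulo $n\Z^p$ a \emph{Laguerre tessellation of the torus}.

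\subsection{The tessellation-adapted persistence diagram}

Let $\rc(f)$ be the radius of the smallest ball containing the face $f$. As in \cite{hkr}, we insert the faces in the order of increasing $\rc$. In case of ties, lower dimensions come first. Homology is taken over $\Z/2\Z$. Each $q$-face either creates a $q$-feature or kills a $(q-1)$-feature. We write $\Dgm_q(\Xi)$ for the multiset of pairs $(B,D)$ of birth and death times of all $q$-features, and put
$$\beta_q^{b,d}(\Xi):=\#\{(B,D)\in\Dgm_q(\Xi)\colon B\le b,\ D\ge d\},\qquad b,d\ge0.$$

We keep all pairs that this algorithm produces, \emph{including those with $B=D$}. Such pairs arise, for instance, when an obtuse triangle enters together with its longest edge. In the terminology of \cite{uz}, the diagram is verbose. Deleting these pairs gives the \emph{reduced diagram}. Neither diagram depends on how the remaining ties are broken. Indeed, the reduced diagram is an invariant of the filtration, and the multiplicities on the diagonal follow from it by counting the faces of each dimension and circumradius.

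An edge $e$ enters at time $|e|/2$. Hence,
\begin{equation}
\label{list_eq}
\{|e|/2\colon e\text{ edge of }\Xi\}=\{\text{finite deaths in }\Dgm_0(\Xi)\}\sqcup\{\text{births in }\Dgm_1(\Xi)\}
\end{equation}
as multisets. We write $\Dgm(\Xi):=(\Dgm_0(\Xi),\Dgm_1(\Xi))$, and let $\ell(\Xi)$ be the vector of edge lengths in increasing order. By \eqref{list_eq}, $\ell(\Xi)$ is a function of $\Dgm(\Xi)$.

\subsection{Conditions on the generators}

A finite configuration is \emph{generic} if the $pN$ coordinates of $x_1,\dots,x_N$ are algebraically independent over $\Q(r_1,\dots,r_N)$. A tessellation is \emph{generic} if it is generated by such a configuration. It is \emph{fine} if all its cells have diameter at most $n/4$.

We call a marked point process $\XX=\{(X_i,R_i)\}$ \emph{absolutely continuous} if, for each $k$, its $k$th factorial moment measure is absolutely continuous with respect to the product of Lebesgue measure on $\R^{pk}$ and some $\sigma$-finite measure on $[0,\infty)^k$. This holds whenever the restrictions of $\XX$ to bounded sets have densities with respect to an independently marked Poisson process. Thus, it covers Gibbs processes at every activity, in every phase, and with a random or a fixed number of points. The mark distribution may have atoms.

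A \emph{model} is an almost surely non-empty, absolutely continuous process that is either finite, or stationary with $\E\sum_{X_i\in[0,1]^p}(1+R_i^p)<\infty$. We write $\Xi_n$ for the tessellation of $W_n$ that it generates. A stationary model has \emph{cubic symmetry} if its law is invariant under permutations and sign changes of the coordinates.

\subsection{Reconstruction from the diagram}

Our main result is deterministic.

\begin{theorem}[The diagram determines the tessellation]
\label{main}
Let $\Xi$ be a generic and fine Laguerre tessellation of $W_n$.
\begin{enumerate}
\item Let $\Xi'$ be any Laguerre tessellation of $W_n$ with $\Dgm(\Xi')=\Dgm(\Xi)$, or merely with $\ell(\Xi')=\ell(\Xi)$. Then, $\Xi'=\rho(\Xi)$ for a symmetry $\rho$.
\item There exist $\e_0,c>0$, depending on $\Xi$, with the following property. Let $\Xi'$ be any Laguerre tessellation of $W_n$ with as many edges as $\Xi$ and with $\e:=|\ell(\Xi')-\ell(\Xi)|_\infty\le\e_0$. Then, there are a symmetry $\rho$ and a combinatorial isomorphism $\psi\colon\Xi\to\Xi'$ such that $|\psi(v)-\rho(v)|\le c\sqrt\e$ for every vertex $v$ of $\Xi$.
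\end{enumerate}
\end{theorem}

By part (2), the data may be rounded, or computed from slightly perturbed vertices as in \cite{hkr}. Every Laguerre tessellation that fits them well enough still has exactly the right adjacencies. For $p\ge3$, every normal tessellation of $\R^p$ is a Laguerre tessellation \cite{lz}, so that the restrictions of all these tessellations are among the competitors.

Uniqueness is not an effect of the faces in the boundary of the window.

\begin{theorem}[Periodic boundary conditions]
\label{torus}
Let $\Xi$ be a generic and fine Laguerre tessellation of the torus. Let $\Xi'$ be any Laguerre tessellation of the torus with $\Dgm_q(\Xi')=\Dgm_q(\Xi)$ for all $q\le p$. Then, an isometry of the torus maps $\Xi$ to $\Xi'$. The same holds if we only assume that $\ell(\Xi')=\ell(\Xi)$ and that the cells of $\Xi'$ have diameter less than $n/2$.
\end{theorem}

\subsection{Goodness-of-fit tests}

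A \emph{test} is a measurable function with values in $[0,1]$. To construct an omnibus test, fix a level $\alpha\in(0,1)$ and a stationary null model. Let $(m_j,A_j)_{j\ge1}$ enumerate all pairs of an integer $m\ge1$ and an event $A$ that prescribes the values of finitely many $\beta_q^{b,d}$ with $q\in\{0,1\}$ and rational $b,d$. Let $\pi_j$ be the null probability that $\Xi_{m_j}$ satisfies $A_j$. Let $\hat\pi_{n,j}$ be the volume fraction of those $y\in[0,n-m_j]^p$ for which the observed tessellation, clipped to $y+W_{m_j}$, satisfies $A_j$. We set
$$T_n:=\sum_{j\colon m_j<n}2^{-j}|\hat\pi_{n,j}-\pi_j|,$$
and reject if $T_n>c_n$, where $c_n$ is the $(1-\alpha)$-quantile of $T_n$ under the null model. By construction, the level is at most $\alpha$.

\begin{theorem}[Sufficiency and consistency]
\label{stat}
\leavevmode
\begin{enumerate}
\item For every model, $\Xi_n$ is almost surely generic. For a stationary model $\XX$, it is fine with probability tending to $1$ as $n\to\infty$. The same is true for the tessellation generated by the points of $\XX$ in $W_n$.
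\item For every symmetry-invariant test $\chi$ on tessellations of $W_n$, there is a test $\tilde\chi$ on diagrams such that, for every model, $\tilde\chi(\Dgm(\Xi_n))=\chi(\Xi_n)$ almost surely on the event that $\Xi_n$ is fine. In particular, if $\Xi_n$ and $\Xi_n'$ come from two models and have symmetry-invariant laws, then the total variation distances between the laws satisfy
$$0\le\tv(\Xi_n,\Xi_n')-\tv\big(\Dgm(\Xi_n),\Dgm(\Xi_n')\big)\le\P(\Xi_n\text{ not fine})+\P(\Xi_n'\text{ not fine}).$$
\item Suppose that the null model and the alternative are stationary and ergodic with cubic symmetry, and that their tessellations have different laws. Then, $\P(T_n>c_n)\to1$ under the alternative.
\end{enumerate}
\end{theorem}

For hypotheses consisting of symmetry-invariant laws, averaging a test over the symmetries changes neither its level nor its power. Thus, part (2) says that nothing is lost by searching for the most powerful test among the functions of the diagram.

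\subsection{Features of lifetime zero}

For two variants of the filtration, the reduced diagram already contains $\ell(\Xi)$, so that Theorem \ref{main} applies to it. One may filter only the vertices and edges, which form the solid part of an open-cell foam. Or one may insert $f$ at time $\rc(f)+\delta\dim f$ for some $\delta>0$, which keeps the pairing and extends every lifetime by $\delta$. For the original filtration, however, the diagonal is needed.

\begin{proposition}[The reduced diagram is not complete]
\label{diag}
For every $p\ge2$ and $n\ge1$, there is a non-empty open set $U$ of configurations in $W_n$ that generate fine tessellations and have the following property. For Lebesgue-almost every configuration in $U$, uncountably many pairwise non-congruent Laguerre tessellations of $W_n$ have the same reduced diagram, in all degrees, as the one that it generates. The radii in $U$ can be taken arbitrarily close to any given $r>0$.
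\end{proposition}

\section{Concluding remarks}

We have shown that passing from a random Laguerre tessellation to its verbose diagram loses only the orientation of the window. Hence, low power of a test based on this diagram is due to the statistic extracted from it, or to the testing problem itself. The same is true of the list of edge lengths. The advantage of persistence over that elementary summary therefore lies in making information accessible to simple statistics.

Our results concern information and not computation. We give no efficient reconstruction algorithm, no useful bound on the tolerance $\e_0$, and no rate in Theorem \ref{stat}(3). It would be interesting to know whether, for $p\ge3$, a tolerance that is polynomial in $1/n$ suffices with high probability. Moreover, the construction behind Proposition \ref{diag} varies the radii. We do not know whether the reduced diagram determines a generic Voronoi tessellation among Voronoi tessellations.

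\section{Proof of Theorem \ref{main}}
\label{main_sec}

The proof has two steps: i) the labeled edge lengths determine the vertices, and ii) the labels can be recovered. We carry out step i) in Section \ref{taut_sec}. There, we also state step ii) as Proposition \ref{label_prop} and deduce the theorem. The proposition is proved in Section \ref{label_sec}. We use three classical results.

\begin{itemize}
\item[(B)] The graph of a $d$-dimensional polytope is $d$-connected, and hence $d$-edge-connected \cite{bal}.
\item[(BM)] An isomorphism between the graphs of two simple polytopes maps the vertex sets of faces bijectively to the vertex sets of faces \cite{bm,kalai}.
\item[(W)] Let $G$ be a simple 3-connected graph and let $G'$ be a graph without isolated vertices. A bijection between their edge sets under which cycles correspond exactly to cycles is induced by a graph isomorphism \cite{whi}.
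\end{itemize}

\subsection{The lifted polytope}
\label{lift_sec}

Let $\Xi$ be any Laguerre tessellation of $W_n$, and put
$$a_i(u):=2\langle x_i,u\rangle-|x_i|^2+r_i^2,\qquad H:=\max_ia_i.$$
Then, $C_i=\{u\in W_n\colon a_i(u)=H(u)\}$. Conversely, every finite family of affine functions has this form after adding a common constant. For $T>\max_{W_n}H$, consider the $(p+1)$-dimensional polytope
$$P:=\{(u,t)\colon u\in W_n,\ H(u)\le t\le T\}.$$
Its faces are the lifts of the faces of $\Xi$ to the graph of $H$, together with the sets $F\times\{T\}$ and $P\cap(F\times\R)$ for the faces $F$ of $W_n$. Let $G=(V,E)$ be the graph of vertices and edges of $\Xi$. Then, the graph of $P$ consists of $G$, the graph of the top facet, and one vertical edge above each corner.

We call a vertex of $G$ \emph{free} if it is not a corner, and write $\partial A$ for the set of edges with exactly one endpoint in $A\subseteq V$. By (B),
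\begin{equation}
\label{cut_eq}
\#\partial A\ge p+1\quad\text{for every non-empty set $A$ of free vertices.}
\end{equation}
Moreover, free vertices have degree at least $p+1$ in $G$, and corners have degree at least $p$. Thus,
\begin{equation}
\label{deg_eq}
2\#E\ge(p+1)\#V-2^p,\quad\text{with equality if and only if $P$ is simple.}
\end{equation}
We write $F(v)$ for the face of $W_n$ that contains $v$ in its relative interior.

Now, suppose that $x=(x_1,\dots,x_N)$ is generic, and put $k:=\Q(r_1,\dots,r_N)$. We keep the radii fixed and replace $x$ by variables $z=(z_{ij})_{i\le N,j\le p}$. Let $F$ be a $d$-face of $W_n$, let $J$ be the set of coordinates that vary on $F$, and let $I=\{i_0,\dots,i_d\}$ be a set of $d+1$ indices. Up to a constant factor, the linear system
\begin{equation}
\label{sys_eq}
a_{i_0}(u)=\dots=a_{i_d}(u),\qquad u\in\aff(F),
\end{equation}
has determinant
$$D_{I,J}(z):=\det(z_{ij}-z_{i_0j})_{i\in I\setminus\{i_0\},\,j\in J}\ne0.$$
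Hence, it has a unique solution in $k(z)^p$. For $m\notin I$, the value of $a_m-a_{i_0}$ at this solution is a non-zero element of $k(z)$, since its quadratic part in $z_m$ is $-|z_m|^2$. By genericity, for $z=x$ at most $d+1$ of the functions $a_i$ agree at any point of $\aff(F)$. Therefore, each vertex of $P$ lies on exactly $p+1$ of the defining hyperplanes. In particular, \emph{$P$ is simple}, and each $v\in V$ lies in exactly $\dim F(v)+1$ cells. Let $I(v)$ be the set of their indices, and let $v(z)\in k(z)^p$ be the solution of \eqref{sys_eq} for $I(v)$ and $F(v)$. Then, $v=v(x)$, and $v(z)$ is constant if $v$ is a corner.

\subsection{Taut placements}
\label{taut_sec}

In this section, tessellations need not be generic unless this is stated. The first lemma is the classical spider-web property.

\begin{lemma}[Equilibrium weights]
\label{web_lem}
Consider the polyhedral complex defined by a locally finite maximum $H=\max_ia_i$ of affine functions on a Euclidean space of dimension $d\ge1$. For a face $f$, let $f^*$ be the convex hull of the gradients of those $a_i$ that equal $H$ on $f$. Then, $\vol_{d-1}(e^*)>0$ for each edge $e$, and at every vertex $v$,
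$$\sum_{e\ni v}\vol_{d-1}(e^*)\,\nu_{v,e}=0,$$
where $\nu_{v,e}$ is the unit vector pointing from $v$ along $e$.
\end{lemma}

\begin{proof}
For small $u$, the difference $H(v+u)-H(v)$ is the support function of $v^*$. Thus, the tangent cones of the faces at $v$ form the normal fan of the $d$-dimensional polytope $v^*$. Its facets are therefore the sets $e^*$, $e\ni v$, with outer normals $\nu_{v,e}$. The identity is the divergence theorem for constant vector fields on $v^*$.
\end{proof}

For a map $g$ on vertices and an edge $e=vw$, we write $\nabla_eg:=g(w)-g(v)$. We say that edge weights $\omega$ \emph{balance $g$ at $v$} if $\sum_{w\sim v}\omega_{vw}(g(w)-g(v))=0$. If $\omega$ balances $g$ wherever $h\ne0$, then summation by parts gives $\sum_e\omega_e\langle\nabla_eg,\nabla_eh\rangle=0$, so that
\begin{equation}
\label{en_eq}
\sum_e\omega_e\big(|\nabla_e(g+h)|^2-|\nabla_eg|^2\big)=\sum_e\omega_e|\nabla_eh|^2.
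\end{equation}
The same holds on a periodic graph if $\omega$, $\nabla g$ and $h$ are periodic and the sums run over the edges modulo the periods.

Let $G$ be the graph of a Laguerre tessellation of $W_n$. A \emph{placement} of $G$ is a map $g\colon V\to\R^p$ that fixes every corner. It assigns the length $|\nabla_eg|$ to the edge $e$. We call $g$ \emph{taut} if all these lengths are positive and the following holds. For every non-empty set $A$ of free vertices, there are weights $\omega_e\ge0$ that sum to $1$, vanish on the edges without an endpoint in $A$, and balance $g$ at every vertex of $A$.

\begin{lemma}[Properties of taut placements]
\label{taut_lem}
\leavevmode
\begin{enumerate}
\item The identity is a taut placement.
\item A limit of taut placements is taut if all its edge lengths are positive.
\item No other placement assigns the same length to every edge as a given taut placement.
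\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Part (1).} Given $A$, let $F$ be a face of $W_n$ of minimal dimension $d$ among those meeting $A$. Then, $d\ge1$, and $A\cap F$ lies in the relative interior of $F$. Apply Lemma \ref{web_lem} to the restrictions of the $a_i$ to $\aff(F)$. Put $\omega_e:=\vol_{d-1}(e^*)/|e|$ if $e\subseteq F$ has an endpoint in $A$, and $\omega_e:=0$ otherwise. These weights balance the identity on $A\cap F$ by the lemma, and trivially on $A\setminus F$. It remains to normalize them.

{\bf Part (2).} For each $A$, the weights range over a compact set, and we pass to a convergent subsequence.

{\bf Part (3).} Let $g$ be taut and let $g+h$ be a placement with the same lengths. Suppose that $A:=\{h\ne0\}$ is non-empty, and take the corresponding weights. By \eqref{en_eq}, $\nabla_eh=0$ whenever $\omega_e>0$. Thus, both endpoints of every edge of positive weight lie in $A$. Among these endpoints, let $v$ maximize $|g(v)|$. If $\omega_{vw}>0$, then $g(w)\ne g(v)$ and $|g(w)|\le|g(v)|$, so that $\langle g(w)-g(v),g(v)\rangle<0$. This contradicts the balance at $v$.
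\end{proof}

The main work lies in the following statement.

\begin{proposition}[Recovery of the labels]
\label{label_prop}
Let $G=(V,E)$ be the graph of a generic and fine Laguerre tessellation of $W_n$. Let $G'=(V',E')$ be the graph of any Laguerre tessellation of $W_n$, and let $g$ be a taut placement of $G'$. Suppose that $\phi\colon E\to E'$ is a bijection with $|\nabla_{\phi(e)}g|=|e|$ for all $e\in E$. Then, $\phi$ is induced by a graph isomorphism $\psi\colon G\to G'$ that agrees with a symmetry on the corners.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Part (1) is the case $\e=0$ of part (2). Given $\Xi'$, let $\phi\colon E\to E'$ match the edges in the order of their lengths.

We claim that, for sufficiently small $\e_0$, this bijection satisfies the conclusion of Proposition \ref{label_prop}. Otherwise, there are counterexamples $(\Xi'_m,\phi_m)$ with $\e\to0$. Up to isomorphism, there are only finitely many connected graphs with edges labeled by $E$ and with labeled corners. After passing to a subsequence, we may therefore regard the $\Xi_m'$ as placements $g_m\colon V'\to W_n$ of one graph $G'$, with one bijection $\phi$, and assume that $g_m\to g$. Then, $|\nabla_{\phi(e)}g|=|e|>0$ for all $e$. By Lemma \ref{taut_lem}, $g$ is taut, and Proposition \ref{label_prop} gives a contradiction.

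Applying a symmetry to $\Xi'$, we may thus assume that $\phi$ is induced by an isomorphism $\psi$ that fixes the corners. It extends to an isomorphism between the graphs of the lifted polytopes $P$ and $P'$. Since $P$ is simple, so is $P'$. By (BM), $\psi$ is a combinatorial isomorphism of these polytopes, and hence of $\Xi$ and $\Xi'$. For a face $F$ of $W_n$, the set $P\cap(F\times\R)$ is the smallest face of $P$ containing all vertices above the corners of $F$, and likewise for $P'$. Therefore,
\begin{equation}
\label{wall_eq}
\psi(v)\in F(v)\quad\text{for all }v\in V.
\end{equation}

To bound the displacement, we unfold the window. Let $m$ be the center of $W_n$. Replacing each $a_i$ by $\lambda a_i+2\langle m,\cdot\rangle$ with a small $\lambda>0$ preserves $\Xi$ and moves the generators into the interior of $W_n$. Let $\Gamma$ be the group generated by the reflections in the facets of $W_n$. An interior point of $W_n$ is strictly closer to such a generator than to its other images under $\Gamma$. Hence, the images of the cells of $\Xi$ under $\Gamma$ form a $2n\Z^p$-periodic Laguerre tessellation of $\R^p$. By Lemma \ref{web_lem}, it carries positive periodic weights $\omega$ that balance the identity at every vertex.

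The stabilizer of $v\in V$ in $\Gamma$ fixes $F(v)$ pointwise. Thus, by \eqref{wall_eq}, the extension $\psi(\gamma v):=\gamma\psi(v)$, $\gamma\in\Gamma$, is well-defined, and $h:=\psi-\mathsf{id}$ is periodic. Now, \eqref{en_eq} gives
$$\sum_e\omega_e|\nabla_eh|^2=\sum_e\omega_e\big(|\nabla_e\psi|^2-|e|^2\big)\le\e\sum_e\omega_e(2|e|+\e_0).$$
Since $G$ is connected and $h$ vanishes at the corners, we obtain $|h|\le c\sqrt\e$.
\end{proof}

\subsection{Proof of Proposition \ref{label_prop}}
\label{label_sec}

We need three lemmas. The first one turns the uniqueness in Lemma \ref{taut_lem}(3) into an existence statement. It is the reason why the competitor need not be generic.

\begin{lemma}[Real conjugates of a taut placement]
\label{odd_lem}
Let $g$ be a taut placement, and let $K\subseteq\R$ be the field generated by its squared edge lengths. For every field embedding $\sigma\colon K\to\R$, there is a placement $g^\sigma$ with $|\nabla_eg^\sigma|^2=\sigma(|\nabla_eg|^2)$ for all edges $e$.
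\end{lemma}

\begin{proof}
Let $L\supseteq K$ be the field generated by the coordinates of all points $g(v)$. For an embedding $\tau\colon L\to\R$, let $\tau g$ be obtained by applying $\tau$ to all these coordinates. The corners have integer coordinates, so that $\tau g$ is a placement. Its squared lengths are $\tau(|\nabla_eg|^2)$. Thus, it suffices to extend $\sigma$ to $L$. Moreover, Lemma \ref{taut_lem}(3) shows that
\begin{equation}
\label{uni_eq}
\text{the inclusion is the only embedding $L\to\R$ that fixes $K$ pointwise.}
\end{equation}

Write $L=K(t,\theta)$, where $t=(t_1,\dots,t_s)$ is a transcendence basis and $\theta$ is a primitive element over $K(t)$, with minimal polynomial $Q(t,\cdot)$. Suppose that $s\ge1$. Since $\theta$ is a simple real root, $Q(t',\cdot)$ is defined and has a real root $\theta'$ for all $t'\in\R^s$ near $t$. As $K$ is countable, we can choose $t'\ne t$ algebraically independent over $K$. Then, $(t,\theta)\mapsto(t',\theta')$ defines an embedding that contradicts \eqref{uni_eq}.

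Hence, $L=K(\theta)$ with $Q\in K[Y]$. By \eqref{uni_eq}, $Q$ has exactly one real root. Since its roots are simple, its degree is odd. The polynomial obtained by applying $\sigma$ to the coefficients of $Q$ has the same degree, and therefore has a real root. Sending $\theta$ to this root extends $\sigma$ to $L$.
\end{proof}

In the next two lemmas, $\Xi$ is generic and fine. The rational functions $v(z)$ make sense even when $z$ generates a tessellation of a different combinatorial type, and we now use this freedom.

\begin{lemma}[Escape of a single vertex]
\label{esc_lem}
For every free vertex $v$, there are $z^1,z^2,\ldots\in\R^{pN}$, each with coordinates that are algebraically independent over $k$, such that $|v(z^m)|\to\infty$, whereas $w(z^m)$ remains bounded for every other vertex $w$.
\end{lemma}

\begin{proof}
For a free vertex $w$, let $D_w=D_{I,J}$ be the determinant of its system \eqref{sys_eq}. After a linear change of variables, $D_w$ is the determinant of a matrix of indeterminates, so that it is irreducible in $\R[z]$. It involves exactly the variables $z_{ij}$ with $(i,j)\in I\times J$, each with degree one. Two distinct vertices with the same pair $(I,J)$ would lie in a common cell and in distinct parallel faces of $W_n$. This is impossible because $\Xi$ is fine. Hence, $D_v$ does not divide $D_w$ for any free $w\ne v$.

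Next, we show that $v(z)$ is not a polynomial. Otherwise, by continuity, the system \eqref{sys_eq} for $v$ would be solvable for every real $z$. If $d\ge2$, take $z_{i_0}=0$ and $z_{i_1}=-z_{i_2}$ of large norm. Then, $a_{i_1}+a_{i_2}-2a_{i_0}$ is a negative constant. If $d=1$, take $z_{i_0}=0$ and $z_{i_1}$ of large norm and orthogonal to $F(v)$, which is possible as $p\ge2$. Then, $a_{i_1}-a_{i_0}$ is a negative constant on $\aff(F(v))$. In both cases, there is no solution.

By Cramer's rule, some coordinate of $v(z)$ therefore equals $M/D_v$ for a polynomial $M$ that is not divisible by $D_v$. Consequently, $D_v$ does not divide $R:=M\prod_wD_w$, where the product runs over the free $w\ne v$. Write $D_v=\alpha t+\beta$, where $t$ is one of its variables, and $\alpha\ne0$ and $\beta$ do not involve $t$. Division with remainder gives $\alpha^jR=SD_v+R_0$ for some $j\ge0$, where $R_0$ does not involve $t$. Since $D_v$ is prime, $R_0\ne0$. Choose real values of the other variables with $\alpha R_0\ne0$, and put $t:=-\beta/\alpha$. This gives a real point $z^*$ with $D_v(z^*)=0$ and $R(z^*)\ne0$. Points with algebraically independent coordinates are dense, and any sequence of such points converging to $z^*$ has the required properties.
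\end{proof}

Let $\bar G$ be obtained from $G$ by identifying all corners to a single vertex $*$, while keeping all edges.

\begin{lemma}[Connectivity]
\label{con_lem}
The graph $\bar G$ is simple and 3-connected.
\end{lemma}

\begin{proof}
Edges have length at most $n/4$, so that the identification creates no loops or parallel edges. If two free vertices are deleted, then by (B) every remaining vertex is still joined to a corner. It remains to show that the free vertices induce a 2-connected graph.

Each corner lies in exactly one cell, and these \emph{corner cells} are pairwise disjoint. Call the other cells \emph{ordinary}. Every free vertex lies in at least two cells, and hence in an ordinary one. Let $O$ be the open set of interior points of $W_n$ that lie in no corner cell. It contains all interior points at distance more than $n/4$ from every corner, and these form a star-shaped set. By convexity of the corner cells, any other point of $O$ can be moved into this set within $O$, radially away from the nearest corner. Thus, $O$ is connected, and it stays connected when the faces of dimension at most $p-2$ are removed.

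Consequently, any two ordinary cells are linked by a chain of ordinary cells in which consecutive members share a facet, and thus at least two vertices. Since the graph of each cell is 2-connected, so is the union of these graphs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{label_prop}]
{\bf Step 1: stars are mapped to cuts.} Fix a free vertex $v\in V$, and let $S_v$ be the set of its $p+1$ edges. Take $z^m$ from Lemma \ref{esc_lem}. The substitution $x\mapsto z^m$ defines a field embedding $k(x)\to\R$. The squared edge lengths of $g$ are those of $\Xi$, and therefore lie in $k(x)$. By Lemma \ref{odd_lem}, there are placements $g_m$ of $G'$ with
$$|\nabla_{\phi(ww')}g_m|=|w(z^m)-w'(z^m)|\quad\text{for all }ww'\in E.$$
Hence, the lengths of the edges in $\phi(S_v)$ tend to infinity, and all other lengths remain bounded.

Let $A\subseteq V'$ be the set of vertices that cannot be joined to a corner without using $\phi(S_v)$. Outside $A$, the maps $g_m$ remain bounded, so that $A$ is non-empty. It consists of free vertices, and $\partial A\subseteq\phi(S_v)$. Applying \eqref{cut_eq} to $G'$, we conclude that $\phi(S_v)=\partial A$.

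\medskip\noindent
{\bf Step 2: the graphs $\bar G$ and $\bar G'$ are isomorphic.} Recall that the cuts of a connected graph with $s$ vertices form a vector space of dimension $s-1$ over $\Z/2\Z$. It is spanned by the cuts around any $s-1$ single vertices, and its orthogonal complement is the cycle space. By Step 1, $\phi$ maps the cut space of $\bar G$ injectively into that of $\bar G'$. Thus, $\#V\le\#V'$. On the other hand, $\#E=\#E'$, and \eqref{deg_eq} is an equality for $G$, so that $\#V'\le\#V$.

It follows that \eqref{deg_eq} is an equality for $G'$ as well, and that $\phi$ is a bijection between the cut spaces. Hence, it is a bijection between the cycle spaces, whose minimal non-empty members are the cycles. By Lemma \ref{con_lem} and (W), $\phi$ is induced by an isomorphism $\psi\colon\bar G\to\bar G'$. In both graphs, $*$ has degree $p2^p$ and all other vertices have degree $p+1$. Thus, $\psi(*)=*$.

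\medskip\noindent
{\bf Step 3: the corners.} Let $e,e'$ be two edges at a corner $c$ of $G$. They lie in a common 2-face of the simple cell containing $c$, and this face contains no other corner. Its boundary is therefore mapped to a walk in $G'$ from the corner on $\phi(e)$ to the corner on $\phi(e')$. The perimeter of a convex polygon is at most $\pi$ times its diameter. Hence, under $g$ this walk has length at most $\pi n/4<n$, and the two corners coincide. Thus, all $p$ edges at $c$ are mapped to edges at one corner, which we call $\psi(c)$.

Corners have degree $p$ in $G'$, so that $\psi$ permutes the corners and is an isomorphism $G\to G'$. Two adjacent corners of $W_n$ are joined in $G$ by a path of length $n$. Their images are therefore at distance at most $n$, and hence adjacent. Since every automorphism of the graph of a cube is induced by a symmetry, the proof is complete.
\end{proof}

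\section{Proof of Theorem \ref{torus}}

The circumradius of every cell occurs in the diagram, and it is smaller than the diameter of that cell. Hence, if all diagrams agree, then the cells of $\Xi'$ have diameter less than $n/2$. It thus suffices to prove the second assertion. We first recover the graph as in Section \ref{label_sec}, and then determine how it winds around the torus.

Let $G=(V,E)$ and $G'=(V',E')$ be the graphs on the torus, and let $\phi\colon E\to E'$ be a length-preserving bijection. In both tessellations, the union of the cells containing a given point of $\R^p$ has diameter less than $n$, and so embeds in the torus. In particular, $G$ and $G'$ are simple graphs.

\medskip\noindent
{\bf Connectivity.} In both graphs, $\#\partial A\ge p+1$ for every non-empty proper vertex set $A$. Indeed, fix $e\in\partial A$. By (B), every cell containing $e$ contains at least $p$ edges of $\partial A$. If $\#\partial A\le p$, then all these cells share a second edge, whereas their intersection is $e$. In particular, all degrees are at least $p+1$.

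\medskip\noindent
{\bf Escape of a vertex.} For $\Xi$, the set on which a given affine function attains the maximum is empty or a face, and so has diameter at most $n/4$. Thus, the generators $x_i+n\zeta_i$ that attain the maximum at a given point have distinct indices $i$, and form a generic configuration. As in Section \ref{lift_sec}, each vertex $v$ is determined by exactly $p+1$ of them, and we write $I(v)$ for their indices. Hence, $G$ is $(p+1)$-regular. It is also 3-connected. For $p=2$, this holds because $G$ is cubic and 3-edge-connected. For $p\ge3$, the graphs of the cells are 3-connected, and cells with a common facet share at least three vertices.

Suppose that $I(v)=I(w)$, and lift $v$ and $w$ to a common cell in $\R^p$. If these lifts lie in the cells of $x_i+n\zeta$ and $x_i+n\zeta'$, respectively, then $n|\zeta-\zeta'|\le n/2$. Thus, they are determined by the same generators, and $v=w$. Distinct vertices therefore have determinants in distinct sets of variables. Now, the proof of Lemma \ref{esc_lem} applies to every $v\in V$, with $z_i+n\zeta_i$ in place of $z_i$.

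\medskip\noindent
{\bf Recovery of the graph.} Translate $\Xi'$ so that the origin is a vertex. A placement is now a map $g$ on the vertices of the lift of $\Xi'$ such that $g-\mathsf{id}$ is periodic and $g(0)=0$. By Lemma \ref{web_lem} and \eqref{en_eq}, the identity is the only placement with the edge lengths of $\Xi'$. Since $n$ is an integer, field embeddings map placements to placements. Hence, the proof of Lemma \ref{odd_lem} applies without change.

For $v\in V$, we obtain placements in which exactly the edges of $\phi(S_v)$ have lengths tending to infinity, and all others stay bounded. The endpoints of such an edge cannot be joined in $G'\setminus\phi(S_v)$, since the sum of the edge vectors along a closed walk does not depend on the placement. Let $A$ be the component of one of these endpoints. Then, $\partial A\subseteq\phi(S_v)$, and equality holds because $\#\partial A\ge p+1$. As in Step 2 above, it follows that $G'$ is $(p+1)$-regular and that $\phi$ is induced by an isomorphism $\psi\colon G\to G'$.

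\medskip\noindent
{\bf Recovery of the periods.} Assign to each oriented edge of $\Xi$ the edge vector of its image in $\Xi'$. Around a 2-face of $\Xi$, these vectors add up to an element of $n\Z^p$ of norm at most $\pi n/4$, which must be zero. Since $\R^p$ is simply connected, they are the increments of a map $g$ on the lifted vertices of $\Xi$, which we may take to be a lift of $\psi$. It satisfies $g(v+n\zeta)=g(v)+nB\zeta$ for an integer matrix $B$. Every element of $n\Z^p$ is the sum of the edge vectors along some closed walk in $G'$, so that $B$ is invertible. Write $g(v)=Bv+h(v)$, where $h$ is periodic.

We conclude with the energy argument behind the standard realizations of Kotani and Sunada \cite{ks}. Let $\omega_e:=\vol_{p-1}(e^*)/|e|$ be the weights of $\Xi$, and let $m_e$ be the centroid of $e^*$. The divergence theorem on $v^*$ gives
$$\sum_{w\sim v}\omega_{vw}(w-v)(m_{vw}-2v)^\top=\vol_p(v^*)\,\mathsf I.$$
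The gradient of $a_i$ is $2x_i$, so that the summands are periodic. Summing over the vertices modulo $n\Z^p$ and combining the two terms of each edge, we obtain
$$\sum_{vw\in E}\omega_{vw}(w-v)(w-v)^\top=\kappa\,\mathsf I,\qquad\kappa:=\frac12\sum_{v\in V}\vol_p(v^*)>0.$$
The weights balance the map $v\mapsto Bv$, and $g$ preserves all edge lengths. Thus, \eqref{en_eq} yields
$$\kappa p-\kappa\,\mathsf{tr}(B^\top B)=\sum_e\omega_e|\nabla_eh|^2.$$
Every column of $B$ is a non-zero integer vector, so that $\mathsf{tr}(B^\top B)\ge p$. Hence, $B$ is a signed permutation matrix and $h$ is constant. After applying an isometry of the torus, $\Xi$ and $\Xi'$ therefore have the same vertices and edges.

All degrees equal $p+1$. Hence, in both lifted tessellations, the tangent cones of the cells at a vertex are the cones spanned by $p$ of its edges. Given a cell $C$ of $\Xi$, there is thus a cell $C'$ of $\Xi'$ that shares a vertex and an interior point with $C$. At every common vertex, the tangent cones of $C$ and $C'$ overlap and so coincide. The neighbors of this vertex in $C$ and in $C'$ are then the same. By connectedness, $C$ and $C'$ have the same vertices, and $C=C'$. \qed

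\section{Proof of Theorem \ref{stat}}

\noindent{\bf Part (1).} For fixed radii, the non-generic locations form a countable union of zero sets of non-zero polynomials. By Fubini's theorem and absolute continuity, almost surely every finite subconfiguration of a model is generic.

Now, let $\XX$ be stationary and put $\eta:=1/(20\sqrt p)$. By the Campbell formula and the moment assumption, the expected number of points with $R_i>\eta|X_i|$ is finite. Thus, $R_i\le\eta|X_i|+M$ for all $i$, with an almost surely finite random variable $M$. In particular, $\Xi_n$ is generated by finitely many points and is therefore generic.

Divide $W_n$ into a fixed number of congruent cubes of diameter at most $\eta n$. Since $\XX$ is stationary and almost surely non-empty, with probability tending to $1$ each cube contains a generator. On this event, every $u\in C_i$ satisfies $|u-X_i|^2-R_i^2\le\eta^2n^2$, and hence
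$$|u-X_i|\le\eta n+R_i\le\eta n+M+\eta\sqrt p\,n+\eta|u-X_i|.$$
Once $M/n$ is small enough, this gives $|u-X_i|\le n/8$, so that $\Xi_n$ is fine. The argument is unchanged if only the generators in $W_n$ are used.

\medskip\noindent
{\bf Part (2).} Let $\mathcal G$ be the Borel set of generic finite configurations that generate a fine tessellation. We regard $\chi$ and $\Dgm$ as Borel maps on $\mathcal G$. By Theorem \ref{main}, for each rational $s>0$ the analytic sets $\Dgm(\{\chi<s\})$ and $\Dgm(\{\chi\ge s\})$ are disjoint. Lusin's separation theorem \cite[Theorem 14.7]{kec} provides a Borel set $B_s$ that contains the first and misses the second. Then,
$$\tilde\chi(\Delta):=1\wedge\inf\{s\in\Q\cap(0,\infty)\colon\Delta\in B_s\}$$
is measurable, and $\tilde\chi\circ\Dgm=\chi$ on $\mathcal G$. Together with part (1), this proves the first assertion.

The distance $\tv(\Xi_n,\Xi_n')$ is the supremum of $\E\chi(\Xi_n)-\E\chi(\Xi_n')$ over all tests. For invariant laws, we may average $\chi$ over the symmetries. Replacing $\chi$ by $\tilde\chi\circ\Dgm$ then changes each expectation by at most the probability of not being fine. This gives the upper bound. The lower bound holds because the diagram is a function of the tessellation.

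\medskip\noindent
{\bf Part (3).} Write $\Xi_m'$ and $\pi_j'$ for the counterparts of $\Xi_m$ and $\pi_j$ under the alternative. By the ergodic theorem and dominated convergence, $T_n\to0$ almost surely under the null model, so that $c_n\to0$. Likewise, $T_n\to\sum_j2^{-j}|\pi_j'-\pi_j|$ almost surely under the alternative.

Suppose that this limit is zero. The numbers $\beta_q^{b,d}$ with rational $b,d\ge0$ generate the $\sigma$-algebra on diagrams. Hence, $\Dgm(\Xi_m)$ and $\Dgm(\Xi_m')$ have the same law for every $m$. For $l\le m$, the tessellation of $W_l$ is a function of the tessellation of $W_m$. By parts (1) and (2),
$$\tv(\Xi_l,\Xi_l')\le\tv(\Xi_m,\Xi_m')\to0\quad\text{as }m\to\infty.$$
Thus, the laws agree on every $W_l$, and by stationarity on every bounded set. This contradicts the assumption. \qed

\section{Proof of Proposition \ref{diag}}

The idea is to build a needle-shaped cluster of $k$ cells, which has $(p+1)k$ parameters but contributes only about $pk$ numbers to the reduced diagram.

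\medskip\noindent
{\bf Construction of the cluster.} Start with $p+1$ affine functions with affinely independent gradients. They divide $\R^p$ into cones with a common vertex. We call the first coordinate the \emph{height}, and assume that no edge is horizontal. To \emph{truncate} a vertex $v$, choose a point close to $v$ on each of its $p+1$ edges, and add the affine function that agrees with the current maximum at these points. This replaces $v$ by a simplicial cell, and every vertex still lies in exactly $p+1$ cells.

We choose the new points at distinct heights according to the following rule. Among the bounded edges going up from $v$, the higher the other endpoint, the lower the new point. Among those going down, the lower the other endpoint, the higher the new point.

Say that a bounded face is \emph{spanned} by an edge $e$ if $e$ joins its lowest vertex to its highest vertex. We claim that, after any number of truncations, every bounded face of positive dimension is spanned by an edge. This is clear for the faces of the new simplex. An old face in which $v$ was neither lowest nor highest keeps its spanning edge. If $v$ was the lowest or the highest vertex, then by our rule the new extreme vertex lies on the old spanning edge. The shortened edge then spans the truncated face.

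Call a bounded edge \emph{hidden} if it spans a 2-face, and \emph{visible} otherwise. We have just seen that hidden edges stay hidden. An edge of a new simplex is hidden unless its endpoints are consecutive in height among the vertices of the simplex. Thus, after $k$ truncations there are at most $pk$ visible edges. We take $k:=2^{p+1}$, and call the complex of bounded faces the \emph{cluster}.

The faces containing an edge $e$ correspond to the proper subsets of the $p$ two-dimensional faces containing $e$. Local extrema of the height on a face are global. Hence, a face containing $e$ is spanned by $e$ exactly if all of its 2-faces through $e$ are. Not all $p$ of these 2-faces can be spanned by $e$, since by Lemma \ref{web_lem} some edge goes down from the lower endpoint of $e$. Therefore, the faces spanned by $e$ form a Boolean lattice $\mathcal B_e$, which has positive rank if $e$ is hidden.

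\medskip\noindent
{\bf Embedding in the window.} Apply the linear map $\mathsf{diag}(1,\delta,\dots,\delta)$ to the tessellation. The result is again defined by affine functions $a_i$. For small $\delta>0$, all vertices of a face $f\in\mathcal B_e$, except the endpoints of $e$, lie in the open ball with diameter $e$. Consequently,
\begin{equation}
\label{hid_eq}
\rc(f)=|e|/2,\qquad\text{and}\qquad\rc(f')<|e|/2\ \text{ for every face $f'$ of $f$ with $f'\notin\mathcal B_e$.}
\end{equation}

Let $m$ be the center of $W_n$, and replace each $a_i(u)$ by
$$\lambda^2a_i\big((u-m)/\lambda\big)+2\langle m,u\rangle-|m|^2+r^2.$$
As $\lambda\to0$, the cluster shrinks homothetically to $m$, and all generators converge to $(m,r)$. Take a cubic grid through $m$ in the interior of $W_n$ whose Voronoi cells in $W_n$ have diameter less than $n/8$. Add its points other than $m$ as generators of radius $r$. For small $\lambda$, the cluster is unaffected and all cells have diameter less than $n/4$.

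Fineness, the combinatorial type of the cluster, and \eqref{hid_eq} persist in a neighborhood $U=U_0\times U_1$ of this configuration. Here, $U_1\subseteq\R^{(p+1)k}$ describes the $k$ truncating generators, and $U_0$ describes all others.

\medskip\noindent
{\bf The fibers.} Fix a point of $U_0$. Varying the point of $U_1$ moves only the vertices of the cluster and preserves the combinatorial type of the tessellation. Outside the cluster, this affects only the $2^{p+1}-2$ faces that stem from the initial cones of positive dimension. Let $\Lambda$ be the map on $U_1$ that records the circumradii of these faces and the lengths of the visible edges. It has at most $pk+2^{p+1}-2<(p+1)k$ components. Being semialgebraic, $\Lambda$ is smooth with locally constant rank outside a null set. Hence, almost every point of $U_1$ lies on a non-constant curve along which $\Lambda$ is constant.

Along such a curve, the circumradius of a face is constant unless the face belongs to $\mathcal B_e$ for a hidden edge $e$. Let $S$ be the finite set of these constant values. At a level $t\notin S$, the entering faces form a union of such lattices $\mathcal B_e$. By \eqref{hid_eq}, their relative chain complex is the direct sum of the complexes of these lattices. Each summand is, up to a shift, the augmented chain complex of a non-empty simplex, and is thus acyclic. Hence, the homology does not change at level $t$, and all points of the reduced diagram have coordinates in $S\cup\{\infty\}$. The reduced diagram is continuous along the curve in the bottleneck distance \cite{ceh}, and is therefore constant.

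Finally, distinct points of the curve give distinct tessellations. Indeed, each truncating cell shares facets in two distinct hyperplanes with earlier cells. On these hyperplanes its affine function agrees with the earlier ones, so that the tessellation determines the truncating functions one after another. Since $W_n$ has finitely many symmetries, the curve meets uncountably many congruence classes. \qed

\end{document}
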